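# Reinforcement Learning for Infinite-Horizon Average-Reward MDPs with Linear Disturbances via Domination by Poisson Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinite-horizon average-reward reinforcement learning when only the *unknown part* of the dynamics is linear. The state consists of $L$ bits that follow an arbitrary known rule, and a disturbance from an arbitrary space whose unknown law is linear in $d$ known features. Viewed as a linear Markov decision process (MDP), such a system has dimension $d2^L$, so regret bounds for linear MDPs are exponential in $L$. We give an algorithm with regret $\widetilde{\mathcal O}(Hd\sqrt{(d^2+L)T})$, where $H$ bounds the span of the optimal bias. It needs no resets, no mixing assumption and no simulator. We also prove a lower bound of $\Omega(H^{3/4}\sqrt{dLT})$. Thus the dependence on $L$ and $T$ is optimal, and the $\sqrt H$ dependence familiar from tabular MDPs is impossible. The analysis uses no covering of value functions. Instead, we show that adaptively collected disturbances, once sorted into $2d$ unordered bags, are dominated in law by independent Poisson samples, up to a factor $(dT)^{O(d^2)}$.

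## 1 Introduction

In average-reward reinforcement learning (RL), a learner controls one unending trajectory and is compared with the best long-run reward per step. The usual motivating examples are inventory management and network routing. Their state spaces are too large for tabular methods, which has led to the study of linear MDPs [10, 21]. Hong, Chae, Zhang, Lee and Tewari [8] obtained $\widetilde{\mathcal O}(H\sqrt{d^3T})$ regret for linear MDPs in polynomial time without ergodicity, by clipping a discounted optimistic value iteration. Hong and Tewari [9] then made the running time independent of the number of states.

The motivating examples, however, are not linear MDPs of small dimension. Stock levels and queue lengths carry over from one step to the next, and a kernel that carries over $L$ bits has rank at least $2^L$. This part of the dynamics is known. What the learner does not know is the law of the demands or arrivals, and that is where a linear model is plausible.

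Existing analyses do not separate the two parts. Value-based analyses take a union bound over value functions, which here have $d2^L$ parameters. Model-based analyses estimate the disturbance law, which has $d$ parameters for every possible disturbance. This raises the following question:

> *Is $\widetilde{\mathcal O}(\sqrt T)$ regret possible, with polynomial dependence on $d$ and $L$, when a linear disturbance drives an arbitrary known system?*

We show that it is, and we quantify the cost of the known system.

- **Upper bound.** Our algorithm has regret $\widetilde{\mathcal O}(Hd\sqrt{(d^2+L)T})$ for every disturbance space (Theorem 3).
- **A transfer theorem.** A guarantee proved for independent samples at $2d$ anchor features also holds for data from a single adaptive trajectory, with its failure probability multiplied by $(dT)^{O(d^2)}$ (Theorem 6). The procedure that uses the samples can be arbitrary.
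- **Lower bounds.** Every algorithm has regret $\Omega(H^{3/4}\sqrt{dLT})$ (Theorem 8). If $L$ is unrestricted, regret is linear even with two actions and i.i.d. disturbances (Theorem 9).

Section 2 defines the model. Section 3 builds a planner for independent samples, and Section 4 runs it on a single trajectory. Section 5 states the lower bounds.

**Table 1.** Leading regret terms for linear-disturbance MDPs with disturbance space $\mathcal X$ and $S=2^L|\mathcal X|$ states. The first two rows treat the system as a linear MDP, and the third as a linear mixture MDP.

| Algorithm | Regret $\widetilde{\mathcal O}(\cdot)$ | Computation $\mathrm{poly}(\cdot)$ |
|---|---|---|
| $\gamma$-LSCVI-UCB [8] | $H\sqrt{d^3\,8^L\,T}$ | $T,S,A,d$ |
| $\gamma$-DC-LSCVI-UCB [9] | $H\sqrt{d^3\,8^L\,T}$ | $T,2^L,A,d$ |
| Chae et al. [5] | $d\lvert\mathcal X\rvert\sqrt{HT}$ | $T,S,A,d$ |
| **Poisson-ACVI (Theorem 3)** | $Hd\sqrt{(d^2+L)T}$ | $T,2^L,A,d$ |
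| **Lower bound (Theorem 8)** | $\Omega(H^{3/4}\sqrt{dLT})$ | |

### 1.1 Related Work

Table 1 compares our bound with those implied by earlier work. To our knowledge, no earlier average-reward bound for this model is both polynomial in $L$ and independent of $\mathcal X$. We do not improve on [8, 9] for plain linear MDPs: at $L=0$ our bound is larger by a factor $\sqrt d$.

**Known Dynamics with Unknown Disturbances.** Separating known dynamics from random inputs is classical [16], but the closest regret bounds are episodic. Wan et al. [20] treat finite exogenous inputs, including action-dependent ones. Their bounds are polynomial in an effective dimension that can be as large as $|\mathcal X|$. Alharbi et al. [3] treat additive disturbances. Al Makdah et al. [2] couple a linear Markov environment to known linear dynamics with quadratic costs. Ren et al. [17] study discounted networks of linear components under correlation decay. We assume none of these structures.

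**Anchoring and Clipping.** Our planner builds on the generative-model algorithm of Lee, Bravo and Cominetti [13]. They combine Halpern's iteration [7, 18] with fresh samples for each increment of the value function. Clipping values to a range of length $H$ follows [8]. Limiting the change between successive estimates, and lowering a scalar when a visited state violates it, are adapted from [9].

**Decoupling Adaptive Data.** Zhang et al. [23] decouple tabular samples from value estimates by a union bound over visit counts. Their argument draws the samples of each state-action pair in advance, which does not help when feature vectors never repeat. Our Lemma 5 is a domination form of the classical time-change theorems for point processes [11, 14, 15]. The rule that fills the bags is related to barycentric spanners [4], and replanning when a determinant doubles comes from [1].

## 2 Preliminaries

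**Notations.** Write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $\mathrm{clip}(x;a,b)=(x\vee a)\wedge b$. Write $\mathrm{sp}(v)=\sup v-\inf v$ and $[Pv](s,a)=\int v(s')P(ds'|s,a)$. A *bag* is a finite multiset, identified with its counting measure. For a finite measure $\nu$, $\mathrm{Poi}(\nu)$ denotes a Poisson point process with intensity $\nu$. All spaces are standard Borel and all functions are measurable.

### 2.1 Infinite-Horizon Average-Reward MDPs

An MDP has a state space $\mathcal S$, a set $\mathcal A$ of $A<\infty$ actions, a kernel $P$ and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. Starting from an arbitrary $s_1$, the learner picks $a_t$ and observes $s_{t+1}\sim P(\cdot|s_t,a_t)$ for $t=1,\dots,T$. We make the same assumption on long-run behavior as [8, 21].

**Assumption 1 (Bellman optimality equation).** There are $J^*\in\mathbb R$ and $v^*:\mathcal S\to\mathbb R$ such that
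$$J^*+v^*(s)=\max_a\{r(s,a)+[Pv^*](s,a)\}\quad\text{for all }s.$$
The learner knows a number $H\ge 1\vee\mathrm{sp}(v^*)$.

It follows that $J^*\in[0,1]$. We shift $v^*$ so that $0\le v^*\le H$. The regret is $R_T=\sum_{t=1}^T(J^*-r(s_t,a_t))$.

### 2.2 Linear-Disturbance MDPs

**Assumption 2 (Linear disturbance).** The state space is $\mathcal S=\mathcal Y\times\mathcal X$ with $|\mathcal Y|\le2^L$, and
$$P(\cdot\,|s,a)=P_0(\cdot\,|s,a)\otimes\langle\varphi(s,a),\mu\rangle .$$
The kernel $P_0$ into $\mathcal Y$ and the features $\varphi(s,a)\in\mathbb R^d$ are known. The vector $\mu=(\mu_1,\dots,\mu_d)$ of signed measures on $\mathcal X$ is unknown. Writing $|\mu|=\sum_j|\mu_j|$, we have $\|\varphi(s,a)\|_\infty\le1$ and $|\mu|(\mathcal X)\le d$.

We call $y\in\mathcal Y$ the *memory* and $x\in\mathcal X$ the *disturbance*. Both are observed. The functions $r$, $\varphi$ and $P_0$ may depend on $(y,x,a)$ in any way. The linear MDPs of [8] satisfy Assumption 2 with $L=0$.

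**Remark 1.** Consider pricing and ordering $n$ products with lead time $k\ge1$, where each quantity and price takes at most $C$ values. The memory holds stocks, outstanding orders and posted prices, so $L=O(nk\log C)$. The disturbance holds the demand vector and any market covariates. Similarly, in a network of $n$ queues of capacity $C$, the memory holds the queue lengths after routing, and the disturbance holds arrivals and channel conditions. In both cases the coordinates of $x$ may be arbitrarily correlated.

Fix a confidence level $\delta\in(0,1)$. We use the parameters
$$\iota=\ln\frac{8dT}{\delta},\quad \kappa=6d^2\iota+L,\quad m=\lceil\sqrt T\rceil,\quad h=\sum_{u=1}^m\frac1u,\quad \beta=9Hh\sqrt{\kappa T},$$
$$p_u=\frac1{uh},\qquad \gamma_u=\frac{u}{u+2},\qquad c_u=\frac{2H}{u+1}\qquad(u\in[m]).$$
Note that $p=(p_u)$ is a probability vector and $1\le h\le\iota$. In Sections 3 and 4 we assume $T\ge\kappa$. Otherwise $R_T\le T\le\sqrt{\kappa T}$, and the regret bound is immediate.

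## 3 Warmup: Independent Samples

We first plan from data of the kind a simulator would supply. Let $\mathcal L=[d]\times\{+1,-1\}$ be a set of *labels*. Each label $\ell$ has an *anchor* $\bar\Phi_\ell\in\mathbb R^d$ and a bag $\Pi_\ell$ of pairs $(x,u)\in\mathcal X\times[m]$. The *mark* $u$ says which iteration may use the sample. Define
$$\bar\nu_\ell=\langle\bar\Phi_\ell,\mu\rangle+\frac{|\mu|}{2d}.$$

Call $\bar\Phi=(\bar\Phi_\ell)_\ell$ *admissible* if its entries lie in $d^{-1}\mathbb Z\cap[-3T,3T]$, every $\bar\nu_\ell$ is nonnegative, and $\sum_\ell\bar\nu_\ell(\mathcal X)\le4T$. For admissible $\bar\Phi$, let $\mathbb Q_{\bar\Phi}$ be the law of independent bags
$$\Pi_\ell\sim\mathrm{Poi}(\bar\nu_\ell\otimes p).$$
Under this law, each bag contains a Poisson number of independent draws at its anchor. The term $|\mu|/(2d)$ adds at most half a sample in expectation, and will absorb rounding errors in Section 4.

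### 3.1 Algorithm

Let $D$ be the matrix with columns $\bar\Phi_{j,+1}-\bar\Phi_{j,-1}$. We represent each feature vector by the anchors through the linear program
$$w(s,a)=\min_{\theta\in\mathbb R^d}\Big(\|\theta\|_\infty\vee\tfrac12\|\varphi(s,a)-D\theta\|_\infty\Big).\tag{1}$$
Let $\theta(s,a)$ be its lexicographically smallest minimizer. The samples with mark $u$ give the estimator
$$[\widehat P_uf](s,a)=\frac1{p_u}\sum_{y}P_0(y|s,a)\sum_{(j,\sigma)\in\mathcal L}\sigma\,\theta_j(s,a)\sum_{x:\,(x,u)\in\Pi_{j,\sigma}}f(y,x).\tag{2}$$
The planner, *anchored clipped value iteration* (ACVI), applies this estimator to increments of the value function.

> **Algorithm 1: ACVI**
>
> **Input:** anchors $\bar\Phi$, bags $\Pi$, a guess $J\in[0,1]$ of the gain.
>
> **Initialize:** $v_0(\cdot)=H$ and $e_0(\cdot,\cdot)=z_0(\cdot,\cdot)=H$.
>
> For $u=0,1,\dots,m$, skipping steps 1–3 when $u=0$:
> 1. $v_u=(1-\gamma_u)H+\gamma_uW_{u-1}$.
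> 2. $e_u=e_{u-1}+\widehat P_u(v_u-v_{u-1})$.
> 3. $z_u=\mathrm{clip}(e_u;\,z_{u-1}-c_u,\,z_{u-1}+c_u)$.
> 4. $Q_u=r-J+z_u+\beta w$.
> 5. $W_u=\mathrm{clip}(\max_aQ_u(\cdot,a);\,0,H)$.
>
> **Return:** $Q_m$ and $v_m$.

Step 1 acts as a discount factor that increases to one. The estimator (2) has signed weights and can enlarge a function, so step 3 limits how fast the estimate of $Pv_u$ moves. The unclipped sum $e_u$ is retained, which prevents clipping errors from accumulating.

### 3.2 Analysis

Call a run of ACVI *accurate* if $|e_u-Pv_u|\le\beta w$ at every state-action pair and for every $u\in[m]$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Planning).** In every run, $0\le v_u\le H$ and $\|v_u-v_{u-1}\|_\infty\le c_u$. In an accurate run, the following also hold.

(i) If $J\le J^*$, then $\max_aQ_m(s,a)\ge0$ for all $s$.

(ii) If $a$ maximizes $Q_m(s,\cdot)$ and $Q_m(s,a)\ge0$, then
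$$J-r(s,a)\le[Pv_m](s,a)-v_m(s)+2\beta w(s,a)+4H/m.$$

**Lemma 2 (Concentration).** For each admissible $\bar\Phi$ and each $J$, there is a measurable set $\mathcal B(\bar\Phi,J)$ of bag configurations such that the run is accurate whenever $\Pi\notin\mathcal B(\bar\Phi,J)$, and
$$\mathbb Q_{\bar\Phi}\big(\mathcal B(\bar\Phi,J)\big)\le m\,2^{L+d}e^{-\kappa}.$$

The increment at iteration $u$ has size $O(H/u)$ and receives a fraction $1/(uh)$ of the data. Splitting the data among $\sqrt T$ iterations therefore costs only the logarithmic factor $h$. Under $\mathbb Q_{\bar\Phi}$, each increment is independent of the samples used to estimate its mean. The union bound consequently runs over values of $y$, rather than over functions of $y$.

## 4 Single-Trajectory Setting

**Challenges.** A union bound over value functions cannot give Theorem 3. For example, take $d=1$ and $\mathcal X=\{0,1\}^{\mathcal Y}$, let the action select the next $y$, and let the reward be $x(y)$. The optimal action values already have $|\mathcal Y|$ free parameters.

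Splitting a trajectory at random does not produce independent parts either. The feature at one step is a function of the preceding disturbance, so the features in one part reveal disturbances in another. The memory can preserve this information indefinitely, and the learner's policy adds further dependence. Without resets, the learner also cannot return to collect fresh data in an old direction.

### 4.1 Algorithm

Our algorithm, Poisson-ACVI, keeps the disturbances but discards their order and their individual features.

**Filing Samples into Bags.** Each disturbance is placed in one of $2d$ bags. The bag is chosen before the disturbance is seen, so as to increase a determinant as much as possible.

**Exponential Weights.** For each bag, the learner stores only a weighted sum of the features of its samples. The weights are independent exponential variables drawn by the learner. They act as the holding times of a point process.

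**Lowering the Gain.** The guess $J$ starts at one. By Lemma 1(i), a visited state with $\max_aQ_m<0$ shows that the guess is too high, and the learner then lowers it.

> **Algorithm 2: Poisson-ACVI**
>
> **Initialize:** $J=1$, $B=I_d$, and $\Phi_\ell=0$, $\Pi_\ell=\emptyset$ for all $\ell\in\mathcal L$.
>
> To *plan*: set $B^\circ=B$, round each entry of $\Phi$ to a nearest multiple of $1/d$ to obtain $\bar\Phi$, and set $(Q,v)=\mathrm{ACVI}(\bar\Phi,\Pi,J)$.
>
> For $t=1,\dots,T$:
> 1. If $t=1$ or $\det B>2\det B^\circ$, plan.
> 2. While $J>0$ and $\max_aQ(s_t,a)<0$, decrease $J$ by $1/m$ and plan.
> 3. Choose $a_t\in\arg\max_aQ(s_t,a)$. Set $\varphi_t=\varphi(s_t,a_t)$ and $\theta_t=B^{-1}\varphi_t$.
> 4. Let $j_t$ maximize $|\theta_{t,j}|$, let $\sigma_t$ be the sign of $\theta_{t,j_t}$, and set $\ell_t=(j_t,\sigma_t)$.
> 5. Play $a_t$ and observe $s_{t+1}=(y_{t+1},x_{t+1})$. Independently draw $\tau_t\sim\mathrm{Exp}(1)$ and $u_t\sim p$.
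> 6. Add $(x_{t+1},u_t)$ to $\Pi_{\ell_t}$, add $\tau_t\varphi_t$ to $\Phi_{\ell_t}$, and add $\sigma_t\tau_t\varphi_t$ to column $j_t$ of $B$.

**Theorem 3.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies
$$R_T\le450\,H\,d\,\iota^2\sqrt{(6d^2\iota+L)\,T},\qquad \iota=\ln(8dT/\delta).$$

The result extends to transitions that draw several disturbances, each at a feature that may depend on the earlier draws through the memory.

**Corollary 4.** Suppose that a transition consists of $k$ consecutive stages, each of the form in Assumption 2 with the same $\mu$. The known kernel and feature of the first stage depend on $(s,a)$. Those of each later stage depend on the observed output $(y,x)$ of the preceding stage, and the last output is the next state. Under Assumption 1, regret $\widetilde{\mathcal O}(Hd\sqrt{(d^2+L)kT})$ is achievable with high probability.

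The proof is in Appendix B. The corollary covers known programs that keep $L$ bits between calls to an unknown linear source.

### 4.2 Computational Complexity

Estimator (2) evaluates $v_u$ only at states $(y,x)$ with $x$ in a bag, and there are at most $|\mathcal Y|T$ of these. A plan is stored as one vector in $\mathbb R^d$ for each pair $(u,y)$. Evaluating all its iterates at a state-action pair takes one linear program (1) and $O(m|\mathcal Y|d)$ further operations. There are at most $T+m$ plans.

The algorithm therefore uses $\mathrm{poly}(T,|\mathcal Y|,A,d)$ arithmetic operations, evaluations of the known functions, and linear programs in $d+1$ variables. This count is independent of $\mathcal X$. It is polynomial in $|\mathcal Y|$ rather than in $L$, as it is for dynamic programming when $\mu$ is known.

### 4.3 Analysis

The main step compares an adaptive sample, with its order erased, to a Poisson process.

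**Lemma 5 (Poisson domination).** Let $(\xi_t,\tau_t)_{t\le n}$ be adapted to a filtration $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, the pair $(\xi_t,\tau_t)$ has law $q_t\otimes\mathrm{Exp}(1)$, where $q_t$ is an $\mathcal F_{t-1}$-measurable probability measure on a space $\mathcal Z$. Put
$$N_t=\sum_{i\le t}\delta_{\xi_i},\qquad \nu_t=\sum_{i\le t}\tau_iq_i.$$
Then, for every deterministic finite measure $\bar\nu$ and every function $g$ from bags to $[0,1]$,
$$\mathbb E\Big[g(N_n)\,\mathbb 1\{\nu_n\le\bar\nu\}\,e^{-(\bar\nu-\nu_n)(\mathcal Z)}\Big]\le\mathbb E\,g(\mathrm{Poi}(\bar\nu)).$$

*Proof.* For a bag $N$ and a finite signed measure $\rho$, define $F(N,\rho)=\mathbb E\,g(N+\mathrm{Poi}(\rho))$ if $\rho$ is nonnegative, and $F(N,\rho)=0$ otherwise. We claim that for every probability measure $q$ and $(\xi,\tau)\sim q\otimes\mathrm{Exp}(1)$,
$$\mathbb E\,F(N+\delta_\xi,\ \rho-\tau q)\le F(N,\rho).\tag{3}$$

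If $\rho$ is not nonnegative, both sides vanish. Otherwise let $b=\max\{b'\ge0:\rho-b'q\ge0\}$. Take a unit-rate Poisson process on $[0,\infty)$, and attach an independent draw from $q$ to each arrival. The draws attached to arrivals in $[0,b]$, together with an independent $\mathrm{Poi}(\rho-bq)$, form a $\mathrm{Poi}(\rho)$.

Let $\tau$ be the first arrival time and $\xi$ its draw. Given $(\xi,\tau)$ with $\tau\le b$, the remaining points form a Poisson process of intensity
$$(b-\tau)q+(\rho-bq)=\rho-\tau q.$$
So on $\{\tau\le b\}$, the conditional mean of $g(N+\mathrm{Poi}(\rho))$ equals $F(N+\delta_\xi,\rho-\tau q)$. On $\{\tau>b\}$, the former is nonnegative and the latter is zero. This proves (3).

By (3), $F(N_t,\bar\nu-\nu_t)$ is a supermartingale with initial value $\mathbb E\,g(\mathrm{Poi}(\bar\nu))$. Finally, for $\rho\ge0$ we have $F(N,\rho)\ge g(N)e^{-\rho(\mathcal Z)}$, since $e^{-\rho(\mathcal Z)}$ is the probability that $\mathrm{Poi}(\rho)$ is empty. ∎

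Lemma 5 does not use linearity. Linearity matters because it confines $\nu_n$ to a space of dimension $2d^2$, so a small set of measures $\bar\nu$ suffices. Let $\mathcal E=\{\sum_{t\le T}\tau_t\le3T\}$.

**Theorem 6 (Transfer).** Under Assumption 2, suppose that $a_t$ and $\ell_t$ are chosen from the past by any rule, and that samples are recorded as in steps 5 and 6 of Algorithm 2. Fix $n\le T$, and let $(\bar\Phi^n,\Pi^n)$ be the rounded anchors and the bags after $n$ steps. For each admissible $\bar\Phi$, let $\mathcal B(\bar\Phi)$ be any measurable set with $\mathbb Q_{\bar\Phi}(\mathcal B(\bar\Phi))\le\eta$. Then $\bar\Phi^n$ is admissible on $\mathcal E$, and
$$\mathbb P\big(\mathcal E\cap\{\Pi^n\in\mathcal B(\bar\Phi^n)\}\big)\le e^{2d}(6dT+1)^{2d^2}\,\eta.$$

*Proof.* Apply Lemma 5 with $\mathcal Z=\mathcal L\times\mathcal X\times[m]$ and $\xi_t=(\ell_t,x_{t+1},u_t)$. Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $a_t$ and $\ell_t$. Then
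$$q_t=\delta_{\ell_t}\otimes\langle\varphi_t,\mu\rangle\otimes p,$$
so the part of $\nu_n$ with label $\ell$ is $\langle\Phi^n_\ell,\mu\rangle\otimes p$.

Rounding changes each entry by at most $1/(2d)$. Hence the measures $\bar\nu_\ell$ built from $\bar\Phi^n$ satisfy
$$0\le\bar\nu_\ell-\langle\Phi^n_\ell,\mu\rangle\le|\mu|/d.$$
The excess mass is thus at most one for each label, and at most $2d$ in total. On $\mathcal E$, the entries of $\bar\Phi^n$ lie in $[-3T,3T]$ and the total mass is at most $3T+2d\le4T$. So $\bar\Phi^n$ is admissible.

Now fix an admissible $\bar\Phi$. Take $\bar\nu=\sum_\ell\delta_\ell\otimes\bar\nu_\ell\otimes p$ and let $g$ be the indicator of $\mathcal B(\bar\Phi)$. Lemma 5 gives
$$\mathbb P\big(\bar\Phi^n=\bar\Phi,\ \Pi^n\in\mathcal B(\bar\Phi)\big)\le e^{2d}\eta.$$
Summing over the at most $(6dT+1)^{2d^2}$ admissible values completes the proof. ∎

We also need the anchors to represent the features that the learner meets. Let $B_t$ be the matrix $B$ at the start of step $t$, and let $\omega_t=\|\theta_t\|_\infty$. The next lemma is proved in Appendix B.

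**Lemma 7 (Coverage).** The matrices satisfy $\det B_{t+1}=(1+\tau_t\omega_t)\det B_t$, so they are invertible. Moreover:

(i) The plan used to choose $a_t$ satisfies $w(s_t,a_t)\le2\omega_t$.

(ii) On $\mathcal E$, $\ln\det B_{T+1}\le d\iota$.

(iii) With probability at least $1-\delta/4$, $\ \sum_{t\le T}(1\wedge\omega_t)\le6(\ln\det B_{T+1}+\iota)$.

We now prove Theorem 3. Since $\mathbb E e^{\tau_t/2}=2$ and $T\ge6\iota$,
$$\mathbb P(\mathcal E^c)\le(2e^{-3/2})^T\le\delta/4.$$
Apply Theorem 6 to the sets of Lemma 2, for every $n\in\{0,\dots,T-1\}$ and every $J\in\{0,1/m,\dots,1\}$. The probability that $\mathcal E$ holds and some plan is inaccurate is at most
$$T(m+1)\cdot e^{2d}(6dT+1)^{2d^2}\cdot m\,2^{L+d}e^{-\kappa}\le\delta/4.$$
To check this inequality, note that $m(m+1)\le2T$ because $T\ge13$. Also, each of $\ln(8T^2/\delta)$, $3d$ and $2d^2\ln(6dT+1)$ is at most $2d^2\iota$.

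Assume from now on that $\mathcal E$ holds, that every plan is accurate, and that the bound in Lemma 7(iii) holds. By Lemma 1(i), $J$ is lowered only when $J>J^*$. Hence $J\ge J^*-1/m$ throughout. Step 2 always ends with $\max_aQ(s_t,a)\ge0$, because Lemma 1(i) applies if $J$ reaches zero.

Let $v^t$ be the value function of the plan used at time $t$. Lemmas 1(ii) and 7(i) give
$$J^*-r(s_t,a_t)\le\frac{5H}m+[Pv^t](s_t,a_t)-v^t(s_t)+4\beta(1\wedge\omega_t).$$
Truncating $\omega_t$ is valid because the right side is at least $4\beta-H\ge1$ when $\omega_t\ge1$. Summing over $t$,
$$R_T\le\underbrace{\frac{5HT}m}_{(a)}+\underbrace{\sum_t\big(v^t(s_{t+1})-v^t(s_t)\big)}_{(b)}+\underbrace{\sum_t\big([Pv^t](s_t,a_t)-v^t(s_{t+1})\big)}_{(c)}+\underbrace{4\beta\sum_t(1\wedge\omega_t)}_{(d)}.$$

**Bounding Term (a).** Since $m\ge\sqrt T$, this term is at most $5H\sqrt T$.

**Bounding Term (b).** While the plan is unchanged, the sum telescopes to at most $H$. There is one initial plan, and step 2 causes at most $m$ more. By Lemma 7(ii), doublings of the determinant cause at most $2d\iota$. Thus $(b)\le H(1+m+2d\iota)$.

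**Bounding Term (c).** This is a sum of martingale differences, each with conditional range at most $H$. By the Azuma–Hoeffding inequality, $(c)\le H\sqrt{T\iota}$ with probability at least $1-\delta/4$.

**Bounding Term (d).** Parts (ii) and (iii) of Lemma 7 give $(d)\le48\beta d\iota\le432Hd\iota^2\sqrt{\kappa T}$.

The four failure probabilities sum to at most $\delta$. The four terms sum to at most $450Hd\iota^2\sqrt{\kappa T}$, which proves Theorem 3. ∎

## 5 Lower Bounds

In tabular and linear mixture MDPs, the optimal regret grows as $\sqrt H$ [5, 22]. This fails in our model.

**Theorem 8.** There is an absolute constant $c>0$ with the following property. Let $H\ge4$, $d\ge40\ln H$, $L\ge2\log_2(2dH)$ and $T\ge1$. For every algorithm, some MDP satisfying Assumptions 1 and 2 with these parameters has
$$\mathbb E R_T\ge c\,\min\big\{T,\ H^{3/4}\sqrt{dLT}\big\}.$$

When $L\ge d^2$, Theorems 3 and 8 differ by a factor $H^{1/4}\sqrt d$, up to logarithms. Taking $d$ and $L$ of order $\log H$ shows that no algorithm has regret $\widetilde{\mathcal O}(\mathrm{poly}(d,L)\sqrt{HT})$.

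The construction has about $\sqrt H$ contexts, each with its own rare and valuable disturbance. In all other contexts, that disturbance is masked by uninformative copies. An error-correcting code creates all the masks from $O(\log H)$ features.

Theorem 8 uses many actions. The next result shows that a bound on the memory is needed even with two.

**Theorem 9.** For every $T\ge2$ and every algorithm, some MDP satisfying Assumptions 1 and 2 with $d=1$, $A=2$, $H=2$ and $L=O(T^2\log T)$ has $\mathbb E R_T\ge(T-1)/4$.

Here the disturbances are i.i.d. and unaffected by the actions. The difficulty is that a system that is never reset can store the learner's entire sample. The proof uses Shamir's secret sharing [19], in the spirit of Elder's examples for adaptive data analysis [6]. Both theorems are proved in Appendix C.

## 6 Conclusion

For $\widetilde{\mathcal O}(\sqrt T)$ average-reward regret, it is enough that the unknown part of the dynamics is linear. A known component with $2^L$ states costs a factor of order $\sqrt L$, and this cost is unavoidable. The proof replaces uniform convergence over value functions by a comparison with independent Poisson samples, which applies to any procedure run on the bags.

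We have not determined the optimal dependence on $H$ and $d$. In particular, the exponent of $H$ lies between $3/4$ and $1$. Censored disturbances and an unknown span bound are also left open.

## A Independent Samples

Write $\Delta_u=v_u-v_{u-1}$.

### A.1 Proof of Lemma 1

Since $W_u$ takes values in $[0,H]$, so does $v_u$. Step 3 gives $\|z_u-z_{u-1}\|_\infty\le c_u$, and therefore $\|W_u-W_{u-1}\|_\infty\le c_u$. We have $\|\Delta_1\|_\infty\le H=c_1$. For $u\ge1$,
$$\Delta_{u+1}=\gamma_u(W_u-W_{u-1})-(\gamma_{u+1}-\gamma_u)(H-W_u).$$
Hence
$$\|\Delta_{u+1}\|_\infty\le\frac{2H}{u+2}\Big(\frac u{u+1}+\frac1{u+3}\Big)\le c_{u+1}.$$

Suppose now that the run is accurate. We show by induction that
$$|z_u-Pv_u|\le\beta w.\tag{4}$$
At $u=0$ the left side is zero. For $u\ge1$, fix $(s,a)$. The number $z'=z_{u-1}+P\Delta_u$ lies in the clipping interval of step 3, so $z_u$ lies between $e_u$ and $z'$. By accuracy, $e_u$ is within $\beta w$ of $Pv_u$. So is $z'$, because $z'-Pv_u=z_{u-1}-Pv_{u-1}$. This proves (4).

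(i) We have $v_0\ge v^*$. If $v_u\ge v^*$ and $J\le J^*$, then (4) gives
$$\max_aQ_u(\cdot,a)\ge\max_a\{r-J^*+Pv^*\}(\cdot,a)=v^*\ge0.$$
Since $v^*\le H$, it follows that $v_{u+1}\ge W_u\ge v^*$. By induction, the display holds at $u=m$.

(ii) By step 1,
$$v_m-W_m\le(1-\gamma_m)H+c_m\le4H/m.$$
For the given pair, $W_m(s)\le Q_m(s,a)$. By (4), $Q_m\le r-J+Pv_m+2\beta w$. Combining these three inequalities proves the claim. ∎

### A.2 Proof of Lemma 2

For $y\in\mathcal Y$ and $U\in[m]$, define $Z(y,U)\in\mathbb R^d$ by
$$Z_j(y,U)=\sum_{u\le U}\sum_{\sigma=\pm1}\sigma\Big(\frac1{p_u}\sum_{x:\,(x,u)\in\Pi_{j,\sigma}}\Delta_u(y,x)-\int\Delta_u(y,x)\,\bar\nu_{j,\sigma}(dx)\Big).$$
Let $C=2Hh$. Let $\mathcal B(\bar\Phi,J)$ be the set of configurations for which $\|Z(y,U)\|_1>4C\sqrt{\kappa T}$ for some $y$ and $U$.

*Probability.* Fix $y$, $U$ and $\zeta\in\{\pm1\}^d$. Under $\mathbb Q_{\bar\Phi}$, the samples with different marks form independent Poisson processes on $\mathcal L\times\mathcal X$. The process with mark $u$ has total intensity at most $4Tp_u$. The $u$-th summand of $\langle\zeta,Z(y,U)\rangle$ is the centered sum, over this process, of
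$$f_u((j,\sigma),x)=\zeta_j\sigma\,\Delta_u(y,x)/p_u.$$
The function $f_u$ is determined by the samples with marks less than $u$. By Lemma 1, $|f_u|\le c_u/p_u\le C$.

Campbell's formula [12] states that for bounded $f$ and $N\sim\mathrm{Poi}(\nu)$,
$$\mathbb E\exp\Big(\int f\,d(N-\nu)\Big)=\exp\Big(\int(e^f-1-f)\,d\nu\Big).$$
Apply it conditionally for $u=U,\dots,1$, and use $e^b-1-b\le b^2$ for $|b|\le1$. For $0\le\lambda C\le1$, this gives
$$\mathbb E\,e^{\lambda\langle\zeta,Z(y,U)\rangle}\le e^{4T\lambda^2C^2}.$$
Take $\lambda C=\sqrt{\kappa/(4T)}$. By Markov's inequality, $\langle\zeta,Z(y,U)\rangle>4C\sqrt{\kappa T}$ has probability at most $e^{-\kappa}$. A union bound over $y$, $U$ and $\zeta$ gives the stated probability.

*Accuracy.* Fix $(s,a)$ and write $\theta=\theta(s,a)$. The terms $|\mu|/(2d)$ cancel between the two signs, so
$$\sum_{j,\sigma}\sigma\theta_j\bar\nu_{j,\sigma}=\langle D\theta,\mu\rangle.$$
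Since $\sum_{u\le U}\Delta_u=v_U-H$, we obtain
$$[e_U-Pv_U](s,a)=\sum_yP_0(y|s,a)\Big(\langle\theta,Z(y,U)\rangle+\int(v_U(y,x)-H)\,\langle D\theta-\varphi(s,a),\mu\rangle(dx)\Big).$$
By (1), outside $\mathcal B(\bar\Phi,J)$ the absolute value is at most $(8Hh\sqrt{\kappa T}+2dH)\,w(s,a)$. This is at most $\beta w(s,a)$, because $2d\le\kappa\le\sqrt{\kappa T}$. ∎

## B Single-Trajectory Setting

### B.1 Proof of Lemma 7

Let $\mathbf e_j$ be the $j$-th unit vector. Since $\varphi_t=B_t\theta_t$,
$$B_{t+1}=B_tM_t,\qquad M_t=I+\sigma_t\tau_t\theta_t\mathbf e_{j_t}^\top .$$
By the choice of $j_t$ and $\sigma_t$, $\det M_t=1+\tau_t\omega_t$. The operator norm of $M_t$ on $(\mathbb R^d,\|\cdot\|_\infty)$ is at most the same number.

(i) Iterating $B_i^{-1}=M_iB_{i+1}^{-1}$ from the time of the last plan gives
$$\|(B^\circ)^{-1}\varphi_t\|_\infty\le\frac{\det B_t}{\det B^\circ}\,\omega_t\le2\omega_t.$$
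At the time of that plan, $B^\circ-I$ has columns $\Phi_{j,+1}-\Phi_{j,-1}$. Its entries therefore differ from those of $D$ by at most $1/d$. For $\theta=(B^\circ)^{-1}\varphi_t$, it follows that
$$\|\varphi_t-D\theta\|_\infty=\|(B^\circ-D)\theta\|_\infty\le2\|\theta\|_\infty.$$
Using this $\theta$ in (1) gives $w(s_t,a_t)\le2\omega_t$.

(ii) On $\mathcal E$, each column of $B_{T+1}$ has Euclidean norm at most $1+3T\sqrt d\le4dT$. The claim follows from Hadamard's inequality.

(iii) Let $b_t=1\wedge\omega_t$, which is determined before $\tau_t$ is drawn. We have
$$\frac1{1+\tau_t\omega_t}\le1-\frac{b_t}2\,\mathbb 1\{\tau_t\ge1\}.$$
The conditional mean of the right side is $1-b_t/(2e)\le e^{-b_t/6}$. Hence $\exp(\sum_{i\le t}b_i/6)/\det B_{t+1}$ is a nonnegative supermartingale starting at one. By Markov's inequality, its value at $t=T$ is at most $4/\delta$ with probability at least $1-\delta/4$. Taking logarithms proves the claim. ∎

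### B.2 Proof of Corollary 4

Treat each stage as one time step, and add the number $i\in\{0,\dots,k-1\}$ of completed stages to the memory. When $i\ne0$, actions have no effect and the reward is zero. The resulting MDP satisfies Assumption 2 with $L+\log_2k$ in place of $L$.

Define a bias equal to $v^*$ when $i=0$. When $i\ge1$, define it as the conditional mean of $v^*$ at the end of the current transition, minus $(k-i)J^*/k$. Substitution shows that this function satisfies the Bellman optimality equation with gain $J^*/k$. Its span is at most $H+1$.

The regret over $kT$ steps of the new MDP equals the regret over $T$ steps of the original one. The corollary follows from Theorem 3. ∎

## C Lower Bounds

### C.1 Proof of Theorem 8

Set
$$K=\lfloor\sqrt H\rfloor,\quad n=\lceil16\ln K\rceil,\quad G=d-2n,\quad A=2^{\lfloor L/2\rfloor},\quad \varepsilon=\frac12\wedge\sqrt{\frac{GK^3\ln A}{288\,T}}.$$
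The hypotheses give $K\ge2$, $G\ge d/2$ and $A\ge256$.

Choose words $\chi(1),\dots,\chi(K)\in\{0,1\}^n$ with pairwise Hamming distance at least $n/4$. Such words exist because, by Hoeffding's inequality, two random words violate this condition with probability at most $e^{-n/8}\le K^{-2}$. The unknown parameter is a table $a^*:[G]\times[K]\to[A]$.

**Disturbances.** Let $\mathcal X=([K]\times\{0,1\}^A)\cup\{\bot\}$. The $d$ components of $\mu$ are the following probability measures.

- *Mask $(i,b)$*, for $i\in[n]$ and $b\in\{0,1\}$. Draw $(k,\xi)$ uniformly. Output it if $\chi(k)_i\ne b$, and output $\bot$ otherwise.
- *Signal $g$*, for $g\in[G]$. Draw $k$ uniformly, then draw independent bits $\xi_1,\dots,\xi_A$. Bit $a^*(g,k)$ has mean $\frac12+\varepsilon$, and the others are fair. Output $(k,\xi)$.

For a *context* $(g,j)\in[G]\times[K]$, the feature $\varphi_{g,j}$ gives weight $1/K$ to signal $g$ and weight $(1-1/K)/n$ to each mask $(i,\chi(j)_i)$. Let $\pi_{jk}$ be the probability under this feature that the disturbance has first coordinate $k$. The masks in use never produce $k=j$, so
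$$\pi_{jj}=K^{-2},\qquad \pi_{jk}\ge\frac1{8K}\quad(k\ne j).\tag{5}$$
Given first coordinate $k$, bit $a^*(g,k)$ has mean $\frac12+\varepsilon/(K^2\pi_{jk})$. The other bits are independent and fair.

**Known system.** The memory holds a context and a *ticket* in $([K]\times[A])\cup\{\mathrm{on},\mathrm{off}\}$. Thus $|\mathcal Y|=GK(KA+2)\le2dHA\le2^L$. The context is redrawn uniformly at every step.

A state is *lit* if its ticket is "on", or if its ticket is $(j,a)$ and its disturbance is $(j,\xi)$ with $\xi_a=1$. Other states are *dark*. The reward is one in lit states and zero in dark states.

- In a lit state, the next ticket is "off" with probability $K^{-2}$ and "on" otherwise. The feature selects one fixed mask.
- In a dark state with context $(g,j)$, action $a$ produces the ticket $(j,a)$. The feature is $\varphi_{g,j}$.

A dark state therefore becomes lit with probability $K^{-2}\big(\frac12+\varepsilon\mathbb 1\{a=a^*(g,j)\}\big)$.

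**Bias and gaps.** Let $V=K^2/(\frac32+\varepsilon)\le H$. Assumption 1 holds with $J^*=1-V/K^2$, with $v^*=V$ on lit states and $v^*=0$ on dark states. A wrong action in a dark state has Bellman gap $\varepsilon V/K^2\ge\varepsilon/2$.

Start in a dark state with a uniform context, and draw the table $a^*$ uniformly. Summing the Bellman equation along the trajectory, and using $v^*(s_{T+1})\ge0=v^*(s_1)$, gives
$$\mathbb ER_T\ge\frac\varepsilon2\sum_{t=1}^T\mathbb P\big(s_t\text{ is dark},\ a_t\ne a^*(g_t,j_t)\big).\tag{6}$$
The probability $l_t$ of being lit satisfies $l_{t+1}\le(1-K^{-2})l_t+K^{-2}(1-l_t)$. By induction, $l_t\le1/2$.

**Information.** Fix $(g,k)$. Compare the true instance with the one in which bit $a^*(g,k)$ is also fair when signal $g$ outputs first coordinate $k$. The two differ only in dark states whose context has the form $(g,j)$.

Since $\mathrm{KL}(\mathrm{Ber}(\frac12+b)\,\|\,\mathrm{Ber}(\frac12))\le4b^2$, such a step contributes divergence at most $4\varepsilon^2/(K^4\pi_{jk})$. Contexts are uniform, so by (5) the expected contribution of each step is at most
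$$\frac1{GK}\Big(\frac{4\varepsilon^2}{K^2}+K\cdot\frac{32\varepsilon^2}{K^3}\Big)=\frac{36\varepsilon^2}{GK^3}.$$

Let $\mathcal H_t$ consist of the learner's random seed and its observations up to $s_t$, excluding the current context. The comparison instance does not depend on $a^*(g,k)$, and the table entries are independent. Conditioning on the other entries and applying the chain rule gives
$$I\big(a^*(g,k);\mathcal H_t\big)\le\frac{36T\varepsilon^2}{GK^3}\le\frac{\ln A}8.$$
The current context is independent of $(a^*,\mathcal H_t)$. Fano's inequality therefore yields
$$\mathbb P\big(a_t=a^*(g_t,j_t)\big)\le\frac18+\frac{\ln2}{\ln A}\le\frac14.$$

Each probability in (6) is thus at least $1/4$, so $\mathbb ER_T\ge T\varepsilon/8$. Some fixed table and initial context attain this average. Finally, $K\ge\sqrt H/2$, $G\ge d/2$ and $\ln A\ge L/4$ give the stated bound. ∎

### C.2 Proof of Theorem 9

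Choose a prime $q$ with $T^2<q\le2T^2$. For $t\in[T]$, independently draw a polynomial $f_t$ over $\mathbb F_q$ of degree at most $t-1$. Its constant term $b_t$ is a fair bit, and its other coefficients are uniform.

Let $\mathcal X=\mathbb F_q^*\times\mathbb F_q^T$ and $\varphi\equiv1$. Let $\mu$ be the law of $(\alpha,f_1(\alpha),\dots,f_T(\alpha))$ for uniform $\alpha\in\mathbb F_q^*$. The initial disturbance $x_1$ is a fixed dummy value, and the actions are $0$ and $1$.

Up to time $T$, the memory records the time, the last action and all earlier disturbances. It then moves to an absorbing symbol. This takes $O(T^2\log T)$ bits.

For $t<T$, the state $s_{t+1}$ contains the $t$ disturbances $x_2,\dots,x_{t+1}$. If their points $\alpha$ are distinct, interpolate their recorded values of $f_t$ by a polynomial of degree at most $t-1$. The reward of $s_{t+1}$ is zero if this polynomial equals $1-a_t$ at zero. Every other reward is one.

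**Bias.** Assumption 1 holds with $J^*=1$, where $-v^*(s)$ is the least expected number of zero rewards from $s$ onward. We bound this number at every state, including states whose records disagree with the true polynomials.

Play $a_t=b_t$ at time $t$. If two of the $t-1$ recorded points coincide, the next reward is one. Otherwise, let $g$ be the polynomial of degree less than $t-1$ that interpolates the errors in the recorded values of $f_t$. Let $R$ be the monic polynomial of degree $t-1$ vanishing at the recorded points, and note that $R(0)\ne0$. For a new point $\alpha$, the interpolated value at zero is
$$b_t+g(0)-g(\alpha)R(0)/R(\alpha).$$

If $g=0$, this equals $b_t$ and the reward is one. If $g\ne0$, a zero reward requires $\alpha$ to be a root of
$$(g(0)+2b_t-1)R-R(0)g.$$
This polynomial is nonzero because $\deg g<\deg R$, and it has fewer than $T$ roots. Each future reward is therefore zero with probability at most $T/(q-1)\le1/T$. Counting the current reward as well gives $\mathrm{sp}(v^*)\le2$.

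**Regret.** When choosing $a_t$, the learner has seen $f_t$ at no more than $t-1$ nonzero points. Conditional on all the evaluation points, these values are independent of $b_t$, and so are the other polynomials. Hence $a_t\ne b_t$ with conditional probability $1/2$.

The points are distinct with probability at least $1-T^2/(2(q-1))\ge1/2$. So each of the rewards at times $2,\dots,T$ is zero with probability at least $1/4$. Some fixed choice of the polynomials therefore gives $\mathbb ER_T\ge(T-1)/4$. ∎
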